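# Selective Inference for Time-Varying Moderated Effects under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a micro-randomized trial, today's treatment and response shape tomorrow's moderators. Existing selective inference for these trials absorbs this feedback by averaging over many independent participants. We study trials with $N$ decision points and any number of participants, including one. We first show that the usual randomized lasso cannot be repaired in this setting: once its penalty diverges, no conditionally valid interval has length of order $N^{-1/2}$. We then construct a different randomization. Given a linear model for the effect, bounded outcomes and an excitation condition, it returns an estimator that is Gaussian with known covariance, up to an exponentially small error in total variation. The moderators may react to the past through an unknown mechanism, and neither their Gram matrix nor the noise variance has to stabilize. Every selective procedure that is exact for Gaussian regression thereby becomes valid in finite samples, for exponentially rare selection events and for up to order $N/\log N$ moderators. The exponent, the dimension threshold and the variance of this reduction are optimal.

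## 1 Introduction

A moderation analysis of a micro-randomized trial (MRT) asks which features of a person's history make an intervention more or less effective. When there are many candidates, it is natural to select a set $\widehat E$ of them and report intervals $\widehat C^{\widehat E\cdot j}$ for their effects $\beta^{\widehat E\cdot j}$. The guarantee sought in conditional selective inference (Lee et al., 2016) is

$$\mathbb P\big[\beta^{\widehat E\cdot j}\in\widehat C^{\widehat E\cdot j}\mid \widehat E=E\big]\ge 1-\alpha .\tag{1}$$

It implies control of the false coverage rate (FCR), the expected fraction of reported intervals that miss their targets.

For Gaussian regression with a fixed design, Panigrahi, Fry and Taylor (2024) attain (1) exactly after a randomized lasso. Bakshi, Dempsey and Panigrahi (2024) carry this pivot to MRTs, building on Tian and Taylor (2018) and Panigrahi (2023). Their theory takes $n\to\infty$ independent participants, a fixed number of moderators, and selection events of probability $\exp\{-o(n^{1/3})\}$. Their application, however, has 62 participants, up to 94 candidate moderators and 23,462 decision points. In such a trial one would like the decision points to serve as the sample size.

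The obstacle is feedback. Moderators such as recent activity depend on earlier outcomes, so one cannot condition on the design. The selection event then depends on early errors through the later design, by a mechanism the analyst does not know. Theorem 3.1 shows that no pivot can undo this for the usual randomized lasso at the root-$N$ rate.

Our main result, Theorem 4.4, removes the feedback before selection takes place. It gives a randomized estimator $\widetilde\beta$ of the moderation coefficients such that

$$d_{\rm TV}\Big(\widetilde\beta,\ \mathcal N\big(\beta,(1+\varepsilon)\sigma^2H^{-1}/N\big)\Big)\le CN^2e^{-cN/L}.\tag{2}$$

Here $\sigma^2$ is an upper bound on the noise level, and $H$ is a lower bound on the conditional expected Gram matrix. The leverage parameter $L$ is of the order of the dimension $p$ for well-conditioned designs. An analyst who selects using $\widetilde\beta$ may treat the trial as a fixed-design Gaussian regression with known variance. Table 1 compares the resulting guarantee with earlier ones.

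| | Data | Dimension | Selection probability | Guarantee |
|---|---|---|---|---|
| Panigrahi et al. (2024) | fixed design, Gaussian | any | any | exact |
| Perry et al. (2026) | independent | fixed | bounded below | asymptotic |
| Bakshi et al. (2024) | i.i.d. participants | fixed | $e^{-o(n^{1/3})}$ | asymptotic |
| This paper | unknown feedback | up to $cN/\log N$ | down to $e^{-cN/L}$ | finite sample |

*Table 1. The settings are not nested. We need bounded outcomes and a correct linear model in all $p$ features, whereas Perry et al. and Bakshi et al. do not.*

The closest work on feedback is online debiasing (Deshpande et al., 2018; Deshpande, Javanmard and Mehrabi, 2019; Khamaru et al., 2021; Ying et al., 2023), from which we take the idea of predictable weights. Those papers prove convergence in distribution, which does not survive conditioning on rare events. The polynomial errors of high-dimensional martingale limit theorems (Belloni and Oliveira, 2018) are also too large for exponentially rare events. Ramdas and Martinez-Taboada (2026) give finite-sample, asymptotically efficient intervals for a constant conditional mean, without selection. Lou, Bresler and Pananjady (2024) use signed kernels to reduce certain known location families to Gaussian ones with exponentially small error. In our problem the noise law is unknown and the conditional means are themselves random.

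## 2 Preliminaries

**Notations and framework.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. List the decision points of all participants as $t=1,\dots,N$. Let $\mathcal F_{t-1}\subset\mathcal H_t\subset\mathcal F_t$ be $\sigma$-fields, where $\mathcal H_t$ is the history just before the $t$-th treatment. They may contain unobserved variables.

The treatment $A_t\in\{0,1\}$ has a known probability $\pi_t\in(0,1)$ given $\mathcal H_t$, possibly set by a learning algorithm. The outcome is $Y_t$. For observed, $\mathcal H_t$-measurable features $f_t\in\mathbb R^p$, the effect model is

$$\mathbb E[Y_t\mid\mathcal H_t,A_t=1]-\mathbb E[Y_t\mid\mathcal H_t,A_t=0]=f_t^\top\beta .$$

Under the usual causal assumptions this is the excursion effect of Boruvka et al. (2018), conditional on the full history. The baseline mean of the outcome is not modelled.

### 2.1 Reduction to an adaptive regression

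Let $\widehat\mu_t$ be any prediction of $Y_t$ made from the history. Center the treatment as in weighted and centered least squares (WCLS):

$$g_t=\sqrt{\pi_t(1-\pi_t)}\,f_t,\qquad y_t=\frac{(A_t-\pi_t)(Y_t-\widehat\mu_t)}{\sqrt{\pi_t(1-\pi_t)}} .$$

Then $\mathbb E[y_t\mid\mathcal H_t]=g_t^\top\beta$, however poor $\widehat\mu_t$ is. Let $c_t$ be any prediction of $y_t$ made from the history, for instance $0$, and put $e_t=y_t-c_t$.

**Assumption 1 (Effect model and noise).** We have $\mathbb E[y_t\mid\mathcal H_t]=g_t^\top\beta$. For known $\sigma>0$ and $\kappa\ge1$,
$$\mathbb E[e_t^2\mid\mathcal H_t]\le\sigma^2,\qquad |e_t|,\ |c_t|\le\kappa\sigma .$$

Divide the decision points into consecutive *windows* of length $T\ge1$.

**Assumption 2 (Excitation).** There are known $H\succ0$, $\Lambda\ge1$ and $L$ such that, for every window $\{t+1,\dots,t+T\}$,
$$\sum_{s=t+1}^{t+T}g_sg_s^\top\preceq LH,\qquad H\preceq\mathbb E\Big[\frac1T\sum_{s=t+1}^{t+T}g_sg_s^\top\Bigm|\mathcal F_t\Big]\preceq\Lambda H .$$

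Comparing norms and traces gives $L\ge\max(T,p)$. Bounded features, bounded $T$ and $H\succeq cI$ allow $L=O(p)$. Within these bounds the design may respond to the entire past in any way. No stationarity or mixing is assumed.

## 3 What feedback rules out

With $\pi_t=1/2$, the randomized lasso of Bakshi et al. (2024), scaled by the number of decision points, is

$$\underset{b}{\text{minimize}}\ \ \frac1{2\sqrt N}\sum_{t}(y_t-g_t^\top b)^2+\lambda\|b\|_1-\omega^\top b,\qquad \omega\sim\mathcal N(0,\tau^2I).\tag{3}$$

In the next theorem $p=1$, $y_t\in\{-1,1\}$ and $N$ is large. Such data arise from the MRT with $Y_t=(2A_t-1)y_t$ and $\widehat\mu_t=0$. Intervals may depend on all the data and all the analyst's randomness.

**Theorem 3.1.**

(a) *Consider all laws with $g_t\in\{1,2\}$ and $\mathbb E[y_t\mid\mathcal H_t]=g_t\beta$, $|\beta|\le1/4$. Select by (3), with $\tau$ fixed, $\lambda\to\infty$ and $\lambda\le\sqrt N/4$. Suppose an interval for $\beta$ has conditional coverage at least $0.9$ whenever the selection probability is at least $\exp(-\lambda^{2/3})$. Then there is a law with a deterministic design and selection probability at least $1/3$ under which*
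$$\mathbb P\big[\text{length}\ge c\lambda^{1/3}/\sqrt N\mid\text{selection}\big]\ge 1/2 ,$$
*where $c>0$ depends only on $\tau$.*

(b) *Drop the effect model. Let $N$ be even, let $\mathbb E[y_t\mid\mathcal H_t]\in[-\frac12,\frac12]$ be arbitrary, and let the target $\bar\beta$ be its average over $t$. Let $\ell\to\infty$ with $\ell\le N/4$. Take any rule that has $\mathbb P[\text{selection},\ \bar\beta=0]\le e^{-\ell}$ under every law, and that selects with probability at least $1/2$ when all the means equal $1/4$. Suppose an interval has conditional coverage at least $0.9$ whenever the selection probability is at least $e^{-\ell}$. Then, when all the means equal $1/4$, its length is at least $\frac14\sqrt{\ell/N}$ with conditional probability at least $1/2$.*

The laws in (a) satisfy Assumptions 1 and 2 with $H=\sigma=\kappa=T=1$ and $L=\Lambda=4$. So part (a) says that the selection step itself must change. Part (b) says that some restriction on the effects is needed. The proof is in Supplement C.

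## 4 Selective inference under feedback

### 4.1 Main steps

1. **Step 1** constructs a probability density that depends on vectors $x_1,\dots,x_N$ and is almost exactly affine in the most recent one. Averaging it therefore involves only conditional means.
2. **Step 2** cancels those conditional means, which are random, with independent exponential variables.
3. **Step 3** chooses predictable weights so that the cancelled quantity is almost exactly the fixed vector $\beta$.

Proofs for Steps 1 and 2 are in Supplement A, and those for Step 3 and the main theorem are in Supplement B.

#### 4.1.1 Step 1: The randomization density

Fix $\gamma\in(0,1/2]$ and $\delta>0$ with $\delta^2\le c_0\gamma^3$, where $c_0$ is a small absolute constant. Call $x_1,\dots,x_n\in\mathbb R^p$ *admissible* if

$$|x_t|\le\delta\ \text{ for all }t,\qquad \sum_tx_tx_t^\top\preceq(1-\gamma)I .$$

Let $\phi$ be the standard normal density. The function we would like to use is $\prod_t(1-x_t^\top\nabla)\phi$, whose Fourier transform contains the product in McLeish's (1974) proof of the martingale central limit theorem. It takes negative values, so we build a positive substitute.

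Let $G=(x_s^\top x_t)_{s,t}$, and define the monomer–dimer polynomial (Heilmann and Lieb, 1972)

$$\mathcal Z(\zeta)=\sum_{\mathfrak m}\ \prod_{\{s,t\}\in\mathfrak m}(-G_{st})\prod_{t\text{ unmatched}}\zeta_t ,$$

where $\mathfrak m$ runs over the partial matchings of $\{1,\dots,n\}$. When all $|\zeta_t|$ are large, put

$$m=\nabla\log\mathcal Z,\qquad \theta_t=\zeta_t-1/m_t-(Gm)_t.\tag{4}$$

Lemma A.1 shows that $\theta$, as a function of $m$, is a gradient and is analytic near $0$. Let $D=\lfloor\gamma^2/(100\delta^2)\rfloor$. Let $\Theta$ be the polynomial with $\Theta(0)=0$ whose gradient is the Taylor polynomial of $\theta$ of degree $D$. Define

$$\Phi_n(u)=\max_{m\in(0,\,1+\gamma/8]^n}\Big\{\tfrac12\Big|u-\sum_tm_tx_t\Big|^2+\Theta(m)+\sum_t(\log m_t-m_t+1)\Big\}.\tag{5}$$

Let $q_n$ be the probability density proportional to $e^{-\Phi_n}$, so that $q_0=\phi$.

The change of variables (4) is that of the Plefka and adaptive TAP expansions (Plefka, 1982; Opper and Winther, 2001). The truncation is in the spirit of Barvinok (2016). What we need from it is an error bound that does not involve $p$.

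**Proposition 4.1.** *For admissible vectors, $q_n$ is log-concave and $\|h^\top\nabla q_n\|_{L^1}\le|h|\sqrt{7/\gamma}$ for all $h\in\mathbb R^p$. Moreover, with absolute constants $C,c>0$,*
$$\big\|q_n-(q_{n-1}-x_n^\top\nabla q_{n-1})\big\|_{L^1}\le Cn\gamma^{-1}e^{-c\gamma^3/\delta^2}.$$

#### 4.1.2 Step 2: Exponential clocks

If $\xi$ is a standard exponential variable, integration by parts gives

$$\mathbb E\big[(q-\mu^\top\nabla q)(u+\xi\mu)\big]=q(u)\tag{6}$$

for every vector $\mu$ and each of the densities $q=q_n$. This inversion of exponential noise also underlies the Erlang kernel of Lou et al. (2024). Here the analyst supplies the exponential variable, and $\mu$ is an unknown conditional mean.

**Theorem 4.2.** *Let $(x_t,\xi_t)_{t\le N}$ be adapted to a filtration $(\mathcal G_t)$. Suppose that $x_1,\dots,x_N$ are almost surely admissible, and that $\xi_t$ is standard exponential and independent of $(\mathcal G_{t-1},x_t)$. Given $\mathcal G_N$, draw $U$ from $q_N$. Then*
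$$d_{\rm TV}\Big(U-\sum_t\xi_t\,\mathbb E[x_t\mid\mathcal G_{t-1}],\ \ \mathcal N(0,I_p)\Big)\le CN^2\gamma^{-1}e^{-c\gamma^3/\delta^2}.$$

This holds in every dimension, and the conditional means and covariances may be arbitrary functions of the past. It does not yet give selective inference, because the centering is random and may be correlated with the Gaussian error.

#### 4.1.3 Step 3: Making the centering deterministic

Replacing $(g_t,y_t,c_t,\beta)$ by $(H^{-1/2}g_t,\ y_t/\sigma,\ c_t/\sigma,\ H^{1/2}\beta/\sigma)$, we may take $H=I$ and $\sigma=1$. Fix $\varepsilon\in(0,1]$. In this step and in Theorem 4.4, constants depend only on $(\varepsilon,\kappa,\Lambda)$. We assume $N\ge C_0L$ for a large constant $C_0$, since otherwise (2) is trivial.

Draw i.i.d. standard exponential variables $\xi_t$, independently of the trial. We will take $x_t$ proportional to $w_te_t$, for weights $w_t\in\mathbb R^p$ chosen before $y_t$ and $\xi_t$ are seen. The unknown part of the centering is then proportional to $(I-R_N)\beta$, where

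$$R_t=I-\sum_{s\le t}\xi_sw_sg_s^\top .$$

The matrix $R_t$ is observed, so it can be steered to zero. Put

$$\rho=\varepsilon/60,\qquad \eta=\frac{\rho}{4\Lambda},\qquad K=\lceil32\Lambda^{3/2}/\rho^2\rceil,\qquad \Gamma=\frac{\sqrt\Lambda\,N}{12L}.$$

*First stage.* Take $K$ consecutive batches of $n_0=T\lfloor(1-2\rho)N/(KT)\rfloor$ points. Let $S_k$ be the average of $\xi_tg_tg_t^\top$ over batch $k$. Starting from $W_0=0$, use in batch $k$

$$w_t=\frac{W_{k-1}g_t}{Kn_0},\qquad W_k=W_{k-1}+\eta(I-W_{k-1}S_k).\tag{7}$$

*Second stage.* Take the next $J=\lceil\rho N/T\rceil$ windows. Let $O_1\operatorname{Diag}(s_i)O_2^\top$ be a singular value decomposition of $R$ at the start of a window. Throughout that window use

$$w_t=\frac{\Psi g_t}{\sqrt\Lambda\,N},\qquad \Psi=O_1\operatorname{Diag}\big(\tanh(\Gamma s_i)\big)O_2^\top.\tag{8}$$

Any remaining weights are zero. The first stage makes $R$ small at the optimal variance. The second makes it exponentially small at little further cost.

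**Proposition 4.3.** *Under Assumptions 1 and 2 there is an event $\mathcal E$ on which*
$$\max_t|w_t|\le\frac{3\sqrt L}N,\qquad \sum_te_t^2w_tw_t^\top\preceq\frac{1+\varepsilon/4}N\,I,$$
*and which satisfies $\mathbb P[\mathcal E^c]+\mathbb E\big[\|R_N\|^2\mathbb 1_{\mathcal E}\big]\le Cp\,e^{-cN/L}$.*

Let $\bar w_t=w_t$, except that $\bar w_t=0$ from the first time $t$ at which $|w_t|>3\sqrt L/N$ or $\|\sum_{s<t}e_s^2w_sw_s^\top\|>(1+\varepsilon/4)/N$. Put

$$s_N=\sqrt{(1+\varepsilon)/N},\qquad x_t=\bar w_te_t/s_N,\qquad \gamma=\varepsilon/4,\qquad \delta=3\kappa\sqrt{L/N}.$$

Draw $U$ from $q_N$. The estimator is

$$\widetilde\beta=s_NU+\sum_t\xi_t\bar w_tc_t,\tag{9}$$

transformed back to the original units.

### 4.2 Finite-sample selective inference

**Theorem 4.4.** *Let $\Sigma=(1+\varepsilon)\sigma^2H^{-1}/N$. For every law satisfying Assumptions 1 and 2,*
$$d_{\rm TV}\big(\widetilde\beta,\ \mathcal N(\beta,\Sigma)\big)\le\Delta:=CN^2e^{-cN/L},$$
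*where $C,c>0$ depend only on $(\varepsilon,\kappa,\Lambda)$.*

**Corollary 4.5.** *Take any procedure that maps $\widetilde\beta$ and independent randomness to a set $\widehat E$ and to intervals for targets $\beta^{\widehat E\cdot j}$, where each $\beta^{E\cdot j}$ is a fixed function of $\beta$. Suppose it satisfies (1) when its input is $\mathcal N(\beta,\Sigma)$. Then in the trial,*
$$\mathbb P\big[\beta^{\widehat E\cdot j}\in\widehat C^{\widehat E\cdot j}\mid\widehat E=E\big]\ge1-\alpha-\frac{\Delta}{\mathbb P[\widehat E=E]},\qquad \mathrm{FCR}\le\alpha+\Delta .$$

For example, set $\widetilde X=\sqrt N H^{1/2}$ and $\widetilde Y=\widetilde X\widetilde\beta$. Up to the error $\Delta$, this is a Gaussian regression with known variance $(1+\varepsilon)\sigma^2$. The randomized lasso and the pivot of Panigrahi et al. (2024) apply to it unchanged. Their target is the projection $\beta^E=H_{E,E}^{-1}(H\beta)_E$, which equals $\beta_E$ if $E$ contains all true moderators.

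Alternatively, draw $Z\sim\mathcal N(0,\Sigma)$, select by any rule from $\widetilde\beta+\tau Z$, and form Wald intervals from $\widetilde\beta-Z/\tau$ (Rasines and Young, 2023). This covers group penalties and adaptive tuning. The intervals have length of order $N^{-1/2}$ for every penalty level, in contrast with Theorem 3.1(a).

**Remark 1.** The proof works conditionally on $\mathcal F_0$. Suppose a trial has several phases with their own coefficient vectors, and that the assumptions hold within each phase. Applying (9) phase by phase then gives *independent* Gaussian estimators, up to the sum of the errors. This remains true when later treatment probabilities are chosen from earlier estimators. Phase-by-moderator interactions can be handled in this way.

### 4.3 Optimality

**Theorem 4.6.** *Take $H=I$ and $\sigma=\kappa=\Lambda=1$. Let $\Delta^*(s)$ be the infimum, over all randomized statistics, of the worst-case distance to $\mathcal N(\beta,s^2I/N)$ under Assumptions 1 and 2.*

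(a) *If $p\le L=T$, $L$ divides $N$ and $s\ge1$, then $\Delta^*(s)\ge c\min\{1,\ p\,e^{-Cs^2N/L}\}$, with absolute constants.*

(b) *If $p=L=T=1$ and $s<1$, then $\liminf_{N\to\infty}\Delta^*(s)>0$.*

Thus the exponent $N/L$ in Theorem 4.4 has the right order. For $L\asymp p$, the error tends to zero when $p\le cN/\log N$, and it cannot tend to zero when $p\ge CN/\log N$. The factor $1+\varepsilon$ cannot be replaced by a constant below one. These lower bounds use deterministic designs, so feedback costs nothing in any of the three respects. They concern reductions to the Gaussian model, and do not exclude other methods for a particular selection rule.

## 5 Discussion

Under feedback, root-$N$ selective inference depends on how the data are randomized. Independent noise in the WCLS objective leaves a path from early errors, through the design, to the selected model. The estimator (9) has essentially the same law for every design mechanism, which closes that path. The analyst must accordingly select from $\widetilde\beta$ alone, and define projections with a fixed matrix instead of the realized Gram matrix.

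The construction is explicit, but we have not shown that it can be computed in polynomial time, and we report no numerical study. The proof allows any smaller truncation degree $D$, at an additional error of $CNe^{-cD}$. A degree of order $\log N$ therefore gives a polynomially small error with $N^{O(\log N)}$ coefficients. Efficient sampling, unbounded outcomes and relative-risk models remain open.

# Supplementary Material

## A Proofs for Steps 1 and 2

Let $X$ be the matrix with rows $x_t^\top$, so that $G=XX^\top$. Put $M=\operatorname{Diag}(m)$, $r=1+\gamma/4$ and $b=1+\gamma/8$. Then $r\le9/8$ and $r^2\|G\|\le1-\gamma/2$. We write $\operatorname{diag}$ for the vector of diagonal entries.

**Lemma A.1.** *The function $\theta(m)$ extends analytically to a neighborhood of $0$. It has real Taylor coefficients, $\theta(0)=0$, and a symmetric Jacobian. With $B=M(G+\nabla\theta)M$,*
$$\theta=-\operatorname{diag}\big[GM(I-B)^{-1}\big],\qquad \operatorname{diag}\big[(I-B)^{-1}\big]=\mathbf 1.\tag{A.1}$$
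*On $\{m_n=0\}$ we have $\theta_n=0$, and the other coordinates of $\theta$ are those defined by $x_1,\dots,x_{n-1}$.*

*Proof.* Put $z_t=1/\zeta_t$. Then $\mathcal Z=P(z)\prod_t\zeta_t$ for a real polynomial $P=1+O(|z|^2)$, and
$$m_t=z_t(1-z_t\partial_t\log P),\qquad \zeta_t-\frac1{m_t}=\frac{-\partial_t\log P}{1-z_t\partial_t\log P}.$$
The map $z\mapsto m$ has identity Jacobian at $0$. Hence $\theta$ is analytic in $m$ near $0$ and vanishes there. Setting $m_n=0$ means setting $z_n=0$, which deletes $x_n$ from $P$.

Let $\chi=\nabla^2_\zeta\log\mathcal Z$, and suppose for now that no $m_t$ is zero. Differentiating (4) gives $\chi^{-1}=-M^{-2}+G+\nabla\theta$. So $\nabla\theta$ is symmetric and $\chi=-M(I-B)^{-1}M$.

The polynomial $\mathcal Z$ is affine in each $\zeta_t$. Splitting the matchings according to the partner of $t$ gives
$$\mathcal Z=\zeta_t\partial_t\mathcal Z-\sum_sG_{ts}\partial_s\partial_t\mathcal Z .$$
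Since $\partial_s\partial_t\mathcal Z/\mathcal Z=\chi_{st}+m_sm_t$, these two facts read $\chi_{tt}=-m_t^2$ and $\theta_t=(G\chi)_{tt}/m_t$. This is (A.1). It extends, together with the symmetry, to all small $m$ by continuity.

Finally, $M(I-B)^{-1}=\{I-M^2(G+\nabla\theta)\}^{-1}M$, so $\theta_n$ has the factor $m_n$. ∎

**Lemma A.2.** *On the complex polydisc $\|m\|_\infty\le r$,*
$$\|\nabla\Theta\|_\infty\le5\delta^2/\gamma,\qquad r^2\|\nabla^2\Theta\|\le\gamma/4 .$$
*With $Q=G+\nabla^2\Theta$, for $\|m\|_\infty\le b$ we have*
$$\big[(I-MQM)^{-1}\big]_{nn}=1+m_n^2\varrho(m),\qquad |\varrho(m)|\le\bar\varrho:=4\gamma^{-1}e^{-\gamma D/9}.\tag{A.2}$$

*Proof.* For a power series $f$ with homogeneous parts $f_j$ and values in a normed space, put
$$\|f\|_*=\sum_j\ \sup_{\|m\|_\infty\le r}\|f_j(m)\| .$$
This norm is submultiplicative for compatible operator norms, and truncation does not increase it. Let $\theta^{[d]}$ be the Taylor polynomial of $\theta$ of degree $d$, with values in $\ell_\infty$. We prove by induction that
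$$\|\theta^{[d]}\|_*\le5\delta^2/\gamma\qquad(0\le d\le D).\tag{A.3}$$
The case $d=0$ is trivial.

We first note a consequence of (A.3). If $\|m\|_\infty,\|h\|_\infty\le r$ and $j\geq1$, Cauchy's estimate on a circle of radius $1/j$ gives $\|\partial_hf_j(m)\|\le j(1+1/j)^j\sup\|f_j\|$. So (A.3) implies
$$r^2\|\nabla\theta^{[d]}\|_*\le r\,e\,D\cdot5\delta^2/\gamma\le\gamma/4\tag{A.4}$$
in the $\ell_\infty\to\ell_\infty$ norm. Each homogeneous part of $\nabla\theta$ is symmetric. Hence (A.4) also holds in the $\ell_1\to\ell_1$ norm, and by interpolation in the $\ell_2\to\ell_2$ norm.

Now assume (A.3) for $d-1$. Put $F=M\nabla\theta^{[d-1]}M$ and $B'=MGM+F$. By (A.1), $\theta$ agrees through degree $d$ with $-\operatorname{diag}[GM(I-B')^{-1}]$. The resolvent identity gives
$$GM(I-B')^{-1}=X\,\big[I_p+X^\top M(I-B')^{-1}MX\big]\,X^\top\,M\,(I-F)^{-1}.$$
The diagonal of a matrix is bounded by its $\ell_1\to\ell_\infty$ norm. The five factors have the following $*$-norms:

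- $X:\ell_2\to\ell_\infty$ and $X^\top:\ell_1\to\ell_2$ have norm at most $\delta$.
- The bracket has norm at most $1+(1-\gamma/2)/(\gamma/4)=4(1-\gamma/4)/\gamma$ on $\ell_2$.
- $M$ and $(I-F)^{-1}$ have norms at most $r$ and $(1-\gamma/4)^{-1}$ on $\ell_1$.

The product is $4r\delta^2/\gamma\le5\delta^2/\gamma$. This proves (A.3), and with (A.4) it proves the first two claims.

Expanding the inverse shows that the identity in (A.2) holds with
$$\varrho=\big[Q+QM(I-MQM)^{-1}MQ\big]_{nn}.$$
Since $r^2\|Q\|\le1-\gamma/4$, this function is analytic and bounded by $4/\gamma$ on the polydisc of radius $r$. By the second identity in (A.1), it would vanish identically if $\nabla^2\Theta$ were replaced by $\nabla\theta$. These two matrices differ by $O(|m|^D)$, so $\varrho=O(|m|^D)$. The Schwarz lemma on complex lines through $0$ gives $|\varrho|\le(4/\gamma)(b/r)^D$ for $\|m\|_\infty\le b$. Finally, $b/r\le1-\gamma/9$. ∎

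**Proof of Proposition 4.1.** We switch on the last vector gradually. For $s\in[0,1]$ and $a\in(0,b]^n$, put $m=(a_1,\dots,a_{n-1},sa_n)$ and
$$J_s(u,a)=\tfrac12|v|^2+\Theta(m)+\sum_t(\log a_t-a_t+1),\qquad v=u-X^\top m .$$
Then $\max_aJ_1=\Phi_n$. By Lemma A.1, $\max_aJ_0=\Phi_{n-1}$, and the maximum is attained with $a_n=1$. Put $d=Xv-\nabla\Theta(m)$, so that $\partial d/\partial m=-Q$. Then
$$\partial_{a_t}J_s=1/a_t-1-d_t\quad(t<n),\qquad \partial_{a_n}J_s=1/a_n-1-sd_n.\tag{A.5}$$

*Regularity.* The Hessian of $J_s$ in $a$ is at most $(\|Q\|-b^{-2})I\preceq-(\gamma/6)I$. So the maximizer is unique. By strong concavity, a change of $(u,s)$ that alters the gradient at the maximizer by a vector $h$ moves the maximizer by at most $6|h|/\gamma$.

By the envelope theorem, $\nabla\Phi_n$ equals $v$ at the maximizer, and it is therefore $(7/\gamma)$-Lipschitz. Also $\Phi_n(u)-|u|^2/2$ is a maximum of affine functions, so $q_n$ is a well-defined log-concave density. Integrating the inequality $\Phi_n(u-h)\le\Phi_n(u)-h^\top\nabla\Phi_n(u)+7|h|^2/(2\gamma)$ after exponentiation gives
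$$\int e^{h^\top\nabla\Phi_n}q_n\le e^{7|h|^2/(2\gamma)}.\tag{A.6}$$
Hence $\int(h^\top\nabla\Phi_n)^2q_n\le7|h|^2/\gamma$, which gives the gradient bound. The same statements hold for $n-1$.

*Typical $u$.* Write $v_0=\nabla\Phi_{n-1}(u)$ and $\mathcal U=\{u:\max_{t\le n}|x_t^\top v_0|\le\gamma/20\}$. Fix $u\in\mathcal U$, and regard $a,m,v,d$ at the maximizer as functions of $s$. Lemma A.1 gives $d_n(0)=x_n^\top v_0$.

The last column of $Q$ has norm at most $\delta+\gamma/4$. Passing from $0$ to $s$ therefore changes the gradient (A.5) at $a(0)$ by at most $\delta+\gamma/4+\gamma/20\le\gamma$. It follows that $|a(s)-a(0)|\le6$ and $|v(s)-v_0|\le7$. For small $c_0$,
$$|d_t(s)|\le\gamma/20+7\delta+5\delta^2/\gamma\le\gamma/10<1-1/b .$$
By (A.5), no coordinate of the maximizer can then equal $b$. So the maximizer is interior, and it is smooth in $s$ by the implicit function theorem.

For $s>0$ the stationarity conditions read $1/m_t-d_t=1$ for $t<n$, and $1/m_n-d_n=1/s$. Differentiating in $s$ gives $(M^{-2}-Q)\dot m=s^{-2}(0,\dots,0,1)^\top$. By (A.2),
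$$\dot m_n=s^{-2}m_n^2(1+m_n^2\varrho),\qquad \dot d_n=s^{-2}-\dot m_n/m_n^2=-a_n^2\varrho .$$
Thus $|d_n(s)-x_n^\top v_0|\le b^2\bar\varrho$. The envelope theorem gives
$$\frac{d}{ds}\max_aJ_s=-a_nd_n=-\frac{d_n}{1+sd_n}.$$
Integrating over $[0,1]$ shows that $\Phi_{n-1}-\Phi_n$ is within $2\bar\varrho$ of $\log(1+x_n^\top v_0)$. Both quantities are at most $1$ in absolute value, so
$$\big|e^{\Phi_{n-1}-\Phi_n}-1-x_n^\top v_0\big|\le C\bar\varrho\qquad\text{on }\mathcal U.\tag{A.7}$$

*Other $u$.* For every $u$, evaluating $J_1$ at $a(0)$ gives $\Phi_n\ge\Phi_{n-1}-x_n^\top v_0-1$. By (A.6), the left side of (A.7) therefore has a bounded second moment under $q_{n-1}$. Also by (A.6), the complement of $\mathcal U$ has $q_{n-1}$-probability at most $2ne^{-c\gamma^3/\delta^2}$. The Cauchy–Schwarz inequality now gives
$$\big\|e^{\Phi_{n-1}-\Phi_n}q_{n-1}-(1+x_n^\top v_0)q_{n-1}\big\|_{L^1}\le Cn\gamma^{-1}e^{-c\gamma^3/\delta^2}.$$
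The second function is $q_{n-1}-x_n^\top\nabla q_{n-1}$ and has integral one. The first is a positive multiple of $q_n$. Normalizing it at most doubles the error. ∎

**Proof of Theorem 4.2.** Put $\mu_t=\mathbb E[x_t\mid\mathcal G_{t-1}]$ and $V_t=\sum_{s\le t}\xi_s\mu_s$. The density of $U-V_N$ is $u\mapsto\mathbb E\,q_N(u+V_N)$. Averaging first over $x_t$, and then over $\xi_t$ by (6), gives
$$\mathbb E\big[(q_{t-1}-x_t^\top\nabla q_{t-1})(u+V_t)\mid\mathcal G_{t-1}\big]=q_{t-1}(u+V_{t-1}).$$
The $L^1$ norm is translation invariant. By Proposition 4.1, the functions $\mathbb E\,q_t(\cdot+V_t)$ and $\mathbb E\,q_{t-1}(\cdot+V_{t-1})$ are therefore within $CN\gamma^{-1}e^{-c\gamma^3/\delta^2}$ in $L^1$. Sum over $t$ and use $q_0=\phi$. ∎

## B Proofs for Step 3 and Section 4.2

We use the Golden–Thompson inequality $\operatorname{tr}e^{X+Z}\le\operatorname{tr}(e^Xe^Z)$. We also use the following consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric $X$ and a random symmetric $Z$,
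$$\mathbb E\operatorname{tr}e^{X+Z}\le\operatorname{tr}\exp\big(X+\log\mathbb Ee^Z\big).\tag{B.1}$$
The next lemma is a standard application.

**Lemma B.1.** *Let $Y_i\succeq0$ be adapted $p\times p$ matrices with conditional means $\bar Y_i$. Suppose $\sum_i\bar Y_i\preceq vI$ and $\mathbb E[Y_i^j\mid\text{past}]\preceq j!\,b^{j-1}\bar Y_i$ for all $j\geq2$. Then for $0<x\le2v$,*
$$\mathbb P\Big[\Big\|\sum_i(Y_i-\bar Y_i)\Big\|\ge x\Big]\le2p\,e^{-x^2/(8bv)} .$$

*Proof.* For $|h|\le1/(2b)$, the power series gives $\log\mathbb E[e^{hY_i}\mid\text{past}]\preceq(h+2bh^2)\bar Y_i$. Iterating (B.1) gives $\mathbb E\operatorname{tr}\exp\{h\sum_i(Y_i-\bar Y_i)\}\le pe^{2bh^2v}$. Apply Markov's inequality with $h=\pm x/(4bv)$. ∎

**Proof of Proposition 4.3.** Since $T\le L\le N/C_0$, we have $(1-3\rho)N\le Kn_0\le(1-2\rho)N$ and $JT\le2\rho N$. In particular, both stages fit in the trial.

*First stage.* In batch $k$, let $\bar A_k$ and $Q_k$ be the averages of $g_tg_t^\top$ and $e_t^2g_tg_t^\top$. Let $\bar H_k$ be the average of the conditional means in Assumption 2 over the windows of the batch, so that $I\preceq\bar H_k\preceq\Lambda I$.

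Apply Lemma B.1 to the window sums of $g_tg_t^\top$ and of $e_t^2g_tg_t^\top$, with $b=\kappa^2L$ and $v=\Lambda n_0$. Then condition on trial data with $\bar A_k\preceq2\Lambda I$, and apply it to the terms $\xi_tg_tg_t^\top$, with $b=L$ and $v=2\Lambda n_0$. Outside an event of probability $Cpe^{-cN/L}$ we obtain, for all $k$,
$$\|\bar A_k-\bar H_k\|\le\rho/4,\qquad \|S_k-\bar A_k\|\le\rho/4,\qquad Q_k\preceq\bar H_k+(\rho/4)I .$$
Call this event $\mathcal E_1$. On it, $(1-\rho)I\preceq S_k\preceq2\Lambda I$ and $Q_k\preceq(1+\rho)S_k$.

By (7), $\|W_k\|\le\{1-\eta(1-\rho)\}\|W_{k-1}\|+\eta$, so $\|W_k\|\le2$. This gives the bound on $|w_t|$. Summing (7) shows that, at the end of the stage,
$$R=\frac{W_K}{\eta K},\qquad \|R\|\le\frac{\rho}{4\sqrt\Lambda}.\tag{B.2}$$

For the variance we use an energy argument of the kind known for the LMS filter (Hassibi et al., 1996). Fix a unit vector $u$. Put $v_k=W_k^\top u$ and $z_k=v_{k-1}^\top S_kv_{k-1}$. Then
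$$\frac{|v_k|^2-|v_{k-1}|^2}{\eta}=2u^\top v_{k-1}-2z_k+\eta|u-S_kv_{k-1}|^2\le1+\frac{z_k}{1-\rho}-2z_k+\eta(2+4\Lambda z_k).$$
The right side is at most $1+\rho/2-(1-3\rho)z_k$. Summing from $v_0=0$ gives $\sum_kz_k\le K(1+\rho/2)/(1-3\rho)$. Hence, over the first stage,
$$\sum_te_t^2(u^\top w_t)^2\le\frac{1+\rho}{K^2n_0}\sum_kz_k\le\frac{(1+\rho)(1+\rho/2)}{(1-3\rho)^2N}\le\frac{1+9\rho}N .$$

*Second stage: variance.* Since $\|\Psi\|\le1$, we have $|w_t|\le\sqrt L/N$. Apply Lemma B.1 to the window sums of $e_t^2w_tw_t^\top$, with $b=\kappa^2L/N^2$ and $x=v=2\rho/N$. Their total is at most $(4\rho/N)I$ on an event $\mathcal E_2$ with $\mathbb P[\mathcal E_2^c]\le2pe^{-cN/L}$. As $13\rho\le\varepsilon/4$, the two displayed bounds of the proposition hold on $\mathcal E=\mathcal E_1\cap\mathcal E_2$.

*Second stage: decay of $R$.* We use a matrix hyperbolic cosine potential (cf. Zouzias, 2012). Write
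$$\mathcal D(R)=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix},\qquad \mathcal P(R)=\tfrac12\operatorname{tr}e^{\Gamma\mathcal D(R)}-p=\sum_i\{\cosh(\Gamma s_i)-1\}.$$
Consider a window that starts at $R$ and ends at $R'$. Put $X=\Gamma\mathcal D(R)$, $\nu=1/(12L)$ and
$$F=O_2\operatorname{Diag}\big\{\sinh(\Gamma s_i)\tanh(\Gamma s_i)\big\}O_2^\top .$$
We claim that, for $0\preceq A\preceq LI$,
$$\operatorname{tr}\{e^X\mathcal D(\Psi A)\}=2\operatorname{tr}(FA),\qquad \operatorname{tr}\{e^X\mathcal D(\Psi A)^2\}\le3L\operatorname{tr}(FA).\tag{B.3}$$

The upper right block of $e^X$ is $O_1\operatorname{Diag}\{\sinh(\Gamma s_i)\}O_2^\top$, which gives the identity. The diagonal blocks are $C_j=O_j\operatorname{Diag}\{\cosh(\Gamma s_i)\}O_j^\top$ for $j=1,2$. So the second trace equals
$$\operatorname{tr}(\Psi^\top C_1\Psi A^2)+\operatorname{tr}(\Psi^\top\Psi A^2)+\operatorname{tr}\{(C_2-I)A\Psi^\top\Psi A\}.$$
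Here $\Psi^\top C_1\Psi=F$, $\Psi^\top\Psi\preceq F$, $\Psi^\top\Psi\preceq I$ and $0\preceq C_2-I\preceq F$. Each term is thus at most $\operatorname{tr}(FA^2)\le L\operatorname{tr}(FA)$, which proves (B.3).

Now let $A=\sum_tg_tg_t^\top$ over the window. Put $Y_t=\nu\mathcal D(\Psi g_tg_t^\top)$, $Y=\sum_tY_t$ and $V=\sum_tY_t^2$. Then
$$\Gamma\mathcal D(R')=X-\sum_t\xi_tY_t,\qquad \|Y_t\|,\ \|Y\|\le\tfrac1{12},\qquad \|V\|\le\tfrac1{144}.$$
We average over the window's clocks, holding everything else fixed. We have $\log\mathbb Ee^{-\xi_tY_t}=-\log(I+Y_t)\preceq-Y_t+Y_t^2$. Also
$$e^{V-Y}\preceq I+(V-Y)+(V-Y)^2\preceq I-Y+2Y^2+2V .$$
Apply (B.1), then Golden–Thompson, and then (B.3) to $A$ and to each $g_tg_t^\top$. This gives
$$\mathbb E_\xi\,\mathcal P(R')\le\mathcal P(R)-\nu\operatorname{tr}(FA)+6L\nu^2\operatorname{tr}(FA)=\mathcal P(R)-\tfrac\nu2\operatorname{tr}(FA).$$

Given the past, $A$ has mean at least $TI$, and $\operatorname{tr}F\ge\mathcal P(R)$. Each window therefore multiplies the expected potential by at most $1-\nu T/2$. On $\mathcal E_1$, (B.2) bounds the initial potential by $pe^{\nu\rho N/4}$. Since $JT\ge\rho N$,
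$$\mathbb E[\mathcal P(R_N)\mathbb 1_{\mathcal E_1}]\le pe^{-\nu\rho N/4}.$$
Finally, $\mathcal P(R)\ge\Gamma^2\|R\|^2/2$ and $\Gamma\ge1$. ∎

**Proof of Theorem 4.4.** For large $C_0$ we have $\delta^2\le\min(c_0\gamma^3,\varepsilon/8)$. The stopping rule ensures that $|x_t|\le\delta$ and
$$\Big\|\sum_tx_tx_t^\top\Big\|\le\frac{1+\varepsilon/4}{1+\varepsilon}+\delta^2\le1-\gamma .$$
So the $x_t$ are always admissible. Take $\mathcal G_{t-1}=\mathcal H_t\vee\sigma(\xi_1,\dots,\xi_{t-1})$, with $\mathcal H_{N+1}=\mathcal F_N$. Then $\mathbb E[x_t\mid\mathcal G_{t-1}]=\bar w_t(g_t^\top\beta-c_t)/s_N$. By Theorem 4.2,
$$Z:=s_N^{-1}\Big(\widetilde\beta-\sum_t\xi_t\bar w_tg_t^\top\beta\Big)$$
is within $CN^2e^{-cN/L}$ of $\mathcal N(0,I)$.

On $\mathcal E$ no stopping occurs, so $(\widetilde\beta-\beta)/s_N=Z-R_N\beta/s_N$. Assumption 1 gives $|g_t^\top\beta|\le2\kappa$, and Assumption 2 then gives $|\beta|\le2\kappa$. Given $\mathcal G_N$, both $Z$ and $(\widetilde\beta-\beta)/s_N$ are translates of $U$. The gradient bound in Proposition 4.1 shows that the distance between their laws is at most
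$$\mathbb P[\mathcal E^c]+C\sqrt N\,\mathbb E\big[\|R_N\|\mathbb 1_{\mathcal E}\big].$$
Proposition 4.3 and $p\le N$ complete the proof. ∎

**Proof of Corollary 4.5.** The variable $\mathbb 1\{\widehat E=E\}(\mathbb 1\{\beta^{E\cdot j}\notin\widehat C^{E\cdot j}\}-\alpha)$ takes values in an interval of length one. Its mean is at most $0$ for Gaussian input, and hence at most $\Delta$ in the trial. Divide by $\mathbb P[\widehat E=E]$. The false coverage proportion lies in $[0,1]$ and has mean at most $\alpha$ for Gaussian input, which gives the second claim. ∎

## C Proofs of the lower bounds

**Lemma C.1.** *Let $P_0,P_1$ be laws of independent signs, whose means lie in $[-\frac12,\frac12]$ and whose mean vectors are at distance at most $d$. Then $1+\chi^2(P_0\|P_1)\le e^{4d^2/3}$. Under $P_1$, declare acceptance with probability $\min(1,e^{-2d^2}dP_0/dP_1)$. Then for every event $B$,*
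$$\big|e^{2d^2}P_1[B,\ \text{accept}]-P_0[B]\big|\le e^{-2d^2/3}.$$

*Proof.* One sign with means $\mu_0,\mu_1$ contributes the factor $1+(\mu_0-\mu_1)^2/(1-\mu_1^2)$ to $1+\chi^2$, which gives the first claim. The difference in the second claim is at most $P_0[dP_0/dP_1>e^{2d^2}]$. Apply Markov's inequality. ∎

**Proof of Theorem 3.1.** In both parts, the acceptance decision is an unobserved part of the history.

(a) Let $d=c\lambda^{1/3}$ and $n=\lfloor c_1N/d^2\rfloor$, with $c_1$ and $c$ chosen below. Then $n\to\infty$ and $n/N\to0$.

Under $\mathbb P_0$, take $g_t=1$ for $t\le N-n$ and $g_t=2$ afterwards, with $\beta_0=\lambda\sqrt N/(N+3n)$. Selection occurs when $|N^{-1/2}\sum_tg_ty_t+\omega|>\lambda$. The variable inside the absolute value has mean $\lambda$, so the selection probability tends to $1/2$ by the central limit theorem.

Under $\mathbb P_1$, take $\beta_1=\beta_0-d/\sqrt N>0$, and $g_t=1$ for $t\le N-n$. Apply the acceptance rule of Lemma C.1 to these first outcomes. Afterwards use $g_t=2$ on acceptance and $g_t=1$ otherwise.

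On acceptance, the last $n$ outcomes have mean vectors at distance at most $2\sqrt{c_1}$ under the two laws. Choose $c_1$ so that their total variation distance is at most $0.01$.

The probability of rejection together with selection is at most the selection probability under $\beta_1$ and the design $g_t\equiv1$. Under that design the noisy score is sub-Gaussian with variance proxy $1+\tau^2$. Its mean is nonnegative and falls short of $\lambda$ by at least $3\lambda n/(N+3n)\ge c_1d/c^3$. For small $c$, this probability is therefore at most $2e^{-3d^2}$.

Hence, uniformly over events $B$ determined by the data and the analyst's randomness,
$$\big|e^{2d^2}\mathbb P_1[B,\ \text{selection}]-\mathbb P_0[B,\ \text{selection}]\big|\le0.01+o(1).$$
It follows that $\mathbb P_1[\text{selection}]\ge e^{-2d^2}/4\ge\exp(-\lambda^{2/3})$, and that the two conditional laws are within $0.1$. Under $\mathbb P_0$, the interval then contains both $\beta_0$ and $\beta_1$ with conditional probability at least $0.7$.

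(b) Let $d=\sqrt\ell/2$, and let $\mathbb P_0$ have all means equal to $1/4$. Under $\mathbb P_1$, the first half of the outcomes have mean $\mu=1/4-d/\sqrt N$. Apply the acceptance rule to them. The second half have mean $1/4$ on acceptance and $-\mu$ otherwise.

Rejection forces $\bar\beta=0$, so rejection together with selection has probability at most $e^{-\ell}=o(e^{-2d^2})$. As in (a), the two conditional laws are within $o(1)$, and $\mathbb P_1[\text{selection}]\ge e^{-\ell}$. Given selection, the target under $\mathbb P_1$ equals $1/4-\frac14\sqrt{\ell/N}$ with probability $1-o(1)$. Under $\mathbb P_0$, the interval thus contains this value and $1/4$ with conditional probability at least $0.8-o(1)$. ∎

**Proof of Theorem 4.6.** (a) In every window, let $g_t$ run through $\sqrt L$ times the $p$ coordinate vectors and then equal zero. Each coordinate is observed $k=N/L$ times. Let the $y_t\in\{0,1\}$ be independent, and take $c_t=0$. Give the success probabilities $\sqrt L\beta_j$ independent uniform priors on $\{0,1/(2k)\}$.

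Whatever the data, the posterior odds of $\beta_j\ne0$ are at least $(1-1/(2k))^k\ge1/2$. Any rule that names an index $\hat\jmath$ or abstains therefore satisfies
$$\mathbb P[\beta_{\hat\jmath}=0]-2\,\mathbb P[\beta_{\hat\jmath}\ne0]\le0,\tag{C.1}$$
where neither event occurs if the rule abstains.

In the Gaussian model, the standardized coordinates have mean $0$ or $a=1/(2s\sqrt k)$. Name the first coordinate that falls below $-2/a$, if there is one. Let $P_0$ and $P_1$ be the probabilities that a given coordinate does so under the two means. Then $P_0\ge e^{-Cs^2k}$ and $P_1\le e^{-2}P_0$. The left side of (C.1) equals
$$\Big\{1-\Big(1-\frac{P_0+P_1}2\Big)^p\Big\}\frac{P_0-2P_1}{P_0+P_1}\ \ge\ c\min(1,pP_0).$$
Applying the same rule to a statistic within distance $\Delta$ of the Gaussian changes this quantity by at most $3\Delta$. Comparison with (C.1) proves the claim.

(b) Take $g_t=1$ and independent signs $y_t$ with mean $\beta\in\{0,N^{-1/2}\}$. By the central limit theorem for the log-likelihood ratio, the distance between the two laws of the data tends to $d_{\rm TV}(\mathcal N(0,1),\mathcal N(1,1))$. No statistic can increase this distance. The two Gaussian targets are at the strictly larger distance $d_{\rm TV}(\mathcal N(0,1),\mathcal N(1/s,1))$. ∎
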